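\documentclass[a4paper,10pt]{article}

\usepackage[centertags]{amsmath}
\usepackage{amsfonts,amsthm,amssymb}
\usepackage{cite}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\smin}{\sigma_{\min}}
\newcommand{\ind}{\mathbf 1}
\newcommand{\K}{\mathcal K}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{assu}[thm]{Assumption}
\newtheorem{rem}[thm]{Remark}

\begin{document}

\title{The sharp small-ball constant for the least singular value\\ of a random matrix with i.i.d.\ rows in the unit ball}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gregoratti and Maran proved that the least singular value of a square random matrix with i.i.d.\ rows is smaller than $\epsilon$ with probability at least of order $\epsilon$. We find the best constant, in every fixed dimension and also for rectangular matrices. For a real $N\times n$ matrix, $N\ge n\ge2$, with i.i.d.\ rows of euclidean length at most one,
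$$\liminf_{\epsilon\to0^+}\epsilon^{-(N-n+1)}\,\Prob(\smin<\epsilon)\ge L_{N,n},$$
where $L_{N,n}$ is explicit and $n-2<L_{n,n}\le n-1$. Equality holds exactly when the rows are, up to sign, uniform on the unit sphere. For rows with an arbitrary law, the same sharp inequality holds for $\smin$ divided by the length of the longest row, and it gives a lower bound for the tail of the condition number. The main step is an isoperimetric inequality for expected Gram determinants.
\end{abstract}

\section{Introduction}

For gaussian matrices the probability of being almost singular is well understood. In 1988 Edelman \cite{Ede} found the limiting law of the least singular value $\smin$ of a square gaussian matrix, and Kostlan \cite{Kos} showed that the condition number $\kappa$ has infinite mean. The tail of $\kappa$ in fixed dimension was later described in \cite{AW,CD,ES}. For real $N\times n$ matrices it decays with exponent $N-n+1$.

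Much of this picture survives for other i.i.d.\ entries. Under moment assumptions, Tao and Vu \cite{TV} proved that Edelman's law is universal. For subgaussian entries, Rudelson and Vershynin \cite{RV} bounded $\Prob(\smin<\epsilon)$ from above with the exponent $N-n+1$, and Sah, Sahasrabudhe and Sawhney \cite{SSS} obtained the gaussian constant in the square case up to a factor $1+o(1)$ as $n\to\infty$. For random signs this factor was removed in 2026 by He and Cheng \cite{HC} and by Gong \cite{Gong}. These upper bounds carry an additive error which is exponentially small in the dimension.

Lower bounds need much less structure. Gregoratti and Maran \cite{GM} proved that every square random matrix $\widetilde X$ with i.i.d.\ rows satisfies
\begin{equation}\label{GMthm}
\liminf_{\epsilon\to0^+}\frac{\Prob\big(\smin(\widetilde X)<\epsilon\big)}{\epsilon}>0,\qquad\qquad \E\big[\kappa(\widetilde X)\big]=+\infty.
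\end{equation}
They give no value for the lower limit, and they point out that their method does not apply to rectangular matrices. For $N\times n$ matrices with i.i.d.\ isotropic rows, Mourtada \cite[Proposition 4]{Mou} proved $\Prob(\smin^2\le tN)\ge(ct)^{N/2}$ for $0<t<1$. This bound is not asymptotic, but its exponent in $\smin$ is $N$ rather than $N-n+1$.

It is then natural to ask how small the lower limit in \eqref{GMthm} can be once the scale of the rows is fixed, and which law makes it smallest. We answer both questions when the scale is fixed by the maximal length of a row. Let $\widetilde X$ be a real $N\times n$ matrix with i.i.d.\ rows $X_1,\dots,X_N$, let $N\ge n\ge2$ and $r=N-n+1$, and let $L_{N,n}$ be the constant defined in \eqref{L} below. The main results (Theorems \ref{main} and \ref{cond}) are the following.
\begin{itemize}
\item If $\|X_1\|_2\le1$ a.s., then $\displaystyle\liminf_{\epsilon\to0^+}\frac{\Prob\big(\smin(\widetilde X)<\epsilon\big)}{\epsilon^{r}}\ge L_{N,n}$.
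\item Among these laws, equality holds if and only if $X_1$, multiplied by an independent symmetric sign, is uniform on the unit sphere.
\item For every law of the rows, $\displaystyle\liminf_{t\to+\infty}t^{r}\,\Prob\bigg(\frac{\max_i\|X_i\|_2}{\smin(\widetilde X)}>t\bigg)\ge L_{N,n}$, and the constant is attained. In particular $\E\big[\kappa(\widetilde X)^{r}\big]=+\infty$.
\end{itemize}
No density or symmetry is assumed, and the dimension need not be large. In the square case $\sqrt{(n-1)(n-2)}\le L_{n,n}\le n-1$. For unbounded rows we also give a bound in terms of a negative moment of $\|X_1\|_2$ (Theorem \ref{moment}). It contains the first statement of \eqref{GMthm}, and for square matrices its constant is within a factor $\sqrt{\pi/2}$ of the best one.

The proof has two parts. Section \ref{slices} bounds the lower limit by an integral, over all hyperplanes, of expected Gram determinants. For smooth densities, formulas of this Kac--Rice type are known: see \cite{AW} for the gaussian case and, closest to ours, formula (1.3) of \cite{Gong}, where it is used for an upper bound. To reach arbitrary laws we use sliced measures, in the spirit of \cite[Chapter 10]{Mat}. We then apply a sharp inequality inside each hyperplane, a scheme which goes back to Busemann \cite{Bus}. That inequality, Theorem \ref{iso}, is the main new ingredient. We prove it in Section \ref{isosec} by comparing the level sets of a concave function with those of a radial one. Comparisons of this kind originate with Talenti \cite{Tal}; ours uses a sliding argument and the affine isoperimetric inequality.

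\section{Notations}

Throughout, $N\ge n\ge2$ and
$$m=n-1,\qquad\qquad r=N-m=N-n+1.$$
The euclidean norm is $\|\cdot\|$, the coordinates of a vector $x$ are $x(i)$, and hyperplanes always contain the origin. The singular values of $A\in\R^{N\times n}$ are $\sigma_1\ge\dots\ge\sigma_n=\smin$. If $A_1,\dots,A_N$ are the rows of $A$, we set
$$\kappa(A)=\frac{\sigma_1(A)}{\smin(A)},\qquad\qquad\kappa_{\rm row}(A)=\frac{\max_i\|A_i\|}{\smin(A)}\le\kappa(A),$$
both being $+\infty$ if $\smin(A)=0$. We write $\widehat A$ for the matrix of the first $m$ rows of $A$. The letter $I$ ranges over the subsets of $\{1,\dots,N\}$ with $m$ elements, and $A_I$ is the corresponding submatrix. If the rows of $\widetilde X$ are i.i.d.\ with law $\mu$, we write $\widehat X$ for its first $m$ rows and
$$\Lambda(\mu)=\liminf_{\epsilon\to0^+}\epsilon^{-r}\,\Prob\big(\smin(\widetilde X)<\epsilon\big).$$

The volume of the unit ball of $\R^k$ is $\omega_k$, and $\tau_k$ is the uniform probability on $S^{k-1}$. The surface measure on $S^{n-1}$ is $d\theta=n\omega_n\,d\tau_n$. The total mass of a measure $\nu$ is $|\nu|$. If $\nu$ is finite and has compact support in an $m$-dimensional euclidean space, we define
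$$W_k(\nu)=\int\det\Big(\sum_{i=1}^kx_ix_i^T\Big)^{1/2}d\nu(x_1)\cdots d\nu(x_k),\qquad w_k=W_k(\tau_m),\qquad k\ge m,$$
the determinant being taken in that space. Finally,
\begin{equation}\label{L}
\zeta_n=\frac{\Gamma(n/2)}{\sqrt\pi\,\Gamma(m/2)},\qquad\qquad L_{N,n}=\omega_r\,\zeta_n^{\,r}\,\frac{w_N}{w_m}.
\end{equation}
Here $\zeta_n$ is the density at $0$ of a coordinate under $\tau_n$. For example $L_{N,2}=\omega_{N-1}\sqrt N/\pi^{N-1}$. For $n\ge3$, Remark \ref{explicit} expresses $w_N/w_m$ as an integral over a half-line.

\section{An isoperimetric inequality for determinants}\label{isosec}

We first recall some classical facts, all of which can be found in \cite{Sch}. Let $K\subset\R^m$ be compact and convex, with support function $h_K$. Its \emph{volume radius} $R$ is defined by $\vol K=\omega_mR^m$. Urysohn's inequality states that $R\le\int h_K\,d\tau_m$. The zonoid $Z_\nu$ with support function $u\mapsto\int|x\cdot u|\,d\nu(x)$ has volume $2^mW_m(\nu)/m!$ (see also \cite{Vit}), and $Z_{\tau_m}$ is a ball. Hence Urysohn's inequality gives
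\begin{equation}\label{ury}
W_m(\nu)\le w_m\Big(\int\|x\|\,d\nu(x)\Big)^m.
\end{equation}
Now let $m\ge2$, and let $K$ have a smooth boundary with surface measure $dS$, outer unit normal $\theta(y)$ and positive Gauss curvature $\K$. Put $d\Sigma=dS/(m\omega_mR^{m-1})$. Minkowski's first inequality states that, for every convex body $K'$ with volume radius $R'$,
\begin{equation}\label{mink}
\int_{\partial K}h_{K'}(\theta(y))\,d\Sigma(y)\ge R',\qquad\text{with equality if }K'=K.
\end{equation}
Moreover
\begin{equation}\label{affine}
\int_{\partial K}\big(R^{m-1}\K\big)^{s}\,d\Sigma\le1,\qquad\qquad\frac1{m+1}\le s\le1.
\end{equation}
Indeed, for $s=1/(m+1)$ this is the affine isoperimetric inequality, for $s=1$ it is the identity $\int\K\,dS=m\omega_m$, and H\"older's inequality gives the intermediate exponents.

\begin{thm}\label{iso}
For every finite measure $\nu$ on $S^{m-1}$ and every $N>m\ge1$,
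$$\frac{W_N(\nu)}{w_N}\ge\bigg(\frac{W_m(\nu)}{w_m}\bigg)^{N/m}.$$
\end{thm}

The rest of the section is the proof. If $m=1$, then $W_k(\nu)=\sqrt k\,|\nu|^k$ and equality holds. So let $m\ge2$. Both sides are weakly continuous and homogeneous of degree $N$ in $\nu$. We may therefore assume that $\nu$ has a positive density and that
\begin{equation}\label{norm}
W_m(\nu)=w_m,\qquad\text{so that }|\nu|\ge1\text{ by \eqref{ury}}.
\end{equation}

Put $\gamma(t)=e^{-t^2/2}$ and $G(t)=\int_0^t\gamma$. For $u\in\R^m$ define
$$\varphi(u)=\int\gamma(x\cdot u)\,d\nu(x),\qquad y(u)=\int G(x\cdot u)\,x\,d\nu(x),\qquad H(u)=\int\gamma(x\cdot u)\,xx^T\,d\nu(x).$$
The matrix $H$ is positive definite, and
\begin{equation}\label{ident}
Dy=H,\qquad\qquad\nabla\varphi=-Hu,\qquad\qquad\tr H=\varphi.
\end{equation}
The last identity holds because $\nu$ lives on the unit sphere. Since $\nu$ vanishes on hyperplanes, dominated convergence gives $\varphi(u)\to0$ as $\|u\|\to\infty$.

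The map $y$ is the gradient of the strictly convex function $\Psi(u)=u\cdot y(u)+\varphi(u)$, so it is a diffeomorphism onto an open set $\Omega$. This set is the interior of $\sqrt{\pi/2}\,Z_\nu$. One inclusion follows from $|G|<\sqrt{\pi/2}$. For the other, note that $\Psi-\sqrt{\pi/2}\,h_{Z_\nu}$ is bounded, so $\Psi(u)-y_0\cdot u$ attains a minimum whenever $y_0$ lies in that interior.

Let $f=\varphi\circ y^{-1}$ on the convex set $\Omega$. By \eqref{ident},
\begin{equation}\label{fder}
\nabla f(y(u))=-u,\qquad\qquad D^2f(y(u))=-H(u)^{-1}.
\end{equation}
Thus $f$ is positive and strictly concave, with maximum $f(0)=|\nu|$. For $0<z<|\nu|$ the set $K_z=\{f\ge z\}$ is a convex body with smooth boundary and positive curvature. Let $R(z)$ be its volume radius, let $R(0)$ be that of $\overline\Omega$, and let $R(z)=0$ for $z\ge|\nu|$. The level sets of $f$ have volume zero, so $R$ is continuous. We denote by $R_*$ the function $R$ obtained from $\nu=\tau_m$.

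\begin{lem}\label{layer}
For every $k\ge m$,
$$W_k(\nu)=\frac{k!}{(2\pi)^{m/2}(k-m)!}\int_\Omega f(y)^{k-m}\,dy.$$
\end{lem}

\begin{proof}
For $S=\sum_{i\le k}x_ix_i^T$, a gaussian integral gives
$$(\det S)^{1/2}=(2\pi)^{-m/2}\int_{\R^m}\det S\,\prod_{i=1}^k\gamma(x_i\cdot u)\,du.$$
By the Cauchy--Binet formula, $\det S$ is a sum of $\binom km$ squared determinants, and
$$\int\det(x_1,\dots,x_m)^2\prod_{i=1}^m\gamma(x_i\cdot u)\,d\nu^{\otimes m}=m!\,\det H(u).$$
Hence $W_k(\nu)=(2\pi)^{-m/2}\binom km m!\int\varphi^{k-m}\det H\,du$. Now substitute $y=y(u)$.
\end{proof}

By the lemma and \eqref{norm} we have $R(0)=R_*(0)$. Our aim is to prove $R\ge R_*$. We start from a differential inequality for the bodies $K_z$.

\begin{lem}\label{flow}
Let $h(\theta,z)=h_{K_z}(\theta)$ for $\theta\in S^{m-1}$ and $0<z<|\nu|$. Then $h$ is smooth, the functions $v=-\partial_zh$ and $a=-\partial_z^2h$ are positive, and
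\begin{equation}\label{pointwise}
(m-1)\,v\,\K^{-1/(m-1)}+\frac{v^3}{a}\le z,
\end{equation}
where $\K$ is the Gauss curvature of $\partial K_z$ at the point with outer normal $\theta$. Moreover, on $(0,1)$ we have $R_*'<0$, $R_*''<0$ and
\begin{equation}\label{radial}
(m-1)R_*|R_*'|+\frac{|R_*'|^3}{|R_*''|}=z,\qquad\qquad\frac{|R_*'|^2}{R_*|R_*''|}\le1.
\end{equation}
\end{lem}

\begin{proof}
Write $b=\theta\cdot H(\rho\theta)\theta$. The function $\rho\mapsto\varphi(\rho\theta)$ has derivative $-\rho b$ and decreases from $|\nu|$ to $0$. So $\varphi(\rho\theta)=z$ defines a smooth function $\rho(\theta,z)>0$, with $\partial_z\rho=-1/(\rho b)$. By \eqref{fder}, the point of $\partial K_z$ with outer normal $\theta$ is $y(\rho\theta)$. Therefore $h=\theta\cdot y(\rho\theta)$, and
$$v=-b\,\partial_z\rho=\frac1\rho,\qquad\qquad a=\partial_zv=\frac{v^3}{b}.$$
The second fundamental form of $\partial K_z$ is the restriction of the quadratic form $H^{-1}/\rho$ to $\theta^\perp$. By Cramer's rule its determinant is $\K=v^{m-1}b/\det H$. We apply Hadamard's inequality in an orthonormal basis containing $\theta$, then the arithmetic--geometric mean inequality and $\tr H=z$:
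$$\frac{v^{m-1}}{\K}=\frac{\det H}{b}\le\Big(\frac{z-b}{m-1}\Big)^{m-1}.$$
Since $b=v^3/a$, this is \eqref{pointwise}.

If $\nu=\tau_m$, then $h=R_*$ and $\K=R_*^{1-m}$. By symmetry $H$ acts as $b$ on $\theta$ and as a scalar $b'$ on $\theta^\perp$. So equality holds above, with $b'=R_*|R_*'|$ and $b=|R_*'|^3/|R_*''|$. The second part of \eqref{radial} says that $b\le b'$, and this follows from
$$b'-b=\frac12\int\Big(\gamma(\rho x(1))-\gamma(\rho x(2))\Big)\Big(x(2)^2-x(1)^2\Big)\,d\tau_m(x)\ge0.$$
\end{proof}

\begin{lem}\label{touch}
Let $\eta>1$, $0<c<1$ and $P(z)=\eta c\,R_*(z/c)$. If $P\le R$ on $[0,c]$, then $P<R$ on $(0,c)$.
\end{lem}

\begin{proof}
Suppose that $P(z)=R(z)$ at some $z\in(0,c)$, and write $R$ for this common value. Put
$$\beta=-P'(z),\qquad\qquad\alpha=-P''(z),\qquad\qquad\lambda=\frac{\beta^2}{\alpha R}.$$
Rescaling \eqref{radial} gives
\begin{equation}\label{barrier}
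0<\lambda\le1,\qquad\qquad(m-1+\lambda)\,R\beta=\eta^2z.
\end{equation}
Let $\Sigma$ be the normalized surface measure of $K_z$ used in \eqref{mink}, and let
$$T(\xi)=\int_{\partial K_z}h(\theta(y),\xi)\,d\Sigma(y).$$
By \eqref{mink}, $T(\xi)\ge R(\xi)\ge P(\xi)$ on $(0,c)$, with equality at $\xi=z$. Both $T$ and $P$ are smooth, so $T'(z)=P'(z)$ and $T''(z)\ge P''(z)$. In terms of the functions $\bar v=v/\beta$ and $\bar a=a/\alpha$ on $\partial K_z$, this reads
\begin{equation}\label{means}
\int\bar v\,d\Sigma=1,\qquad\qquad\int\bar a\,d\Sigma\le1.
\end{equation}
Let $\bar\K=R^{m-1}\K$. Dividing \eqref{pointwise} by $R\beta$ and using \eqref{barrier}, we get
$$(m-1)\,\bar v\,\bar\K^{-1/(m-1)}+\lambda\,\frac{\bar v^3}{\bar a}\le\frac{m-1+\lambda}{\eta^2}.$$
By concavity of the logarithm, at every point of $\partial K_z$,
$$\Phi:=(m-1)\log\Big(\bar v\,\bar\K^{-1/(m-1)}\Big)+\lambda\log\frac{\bar v^3}{\bar a}\le-2(m-1+\lambda)\log\eta<0.$$
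On the other hand, with $q=m-1+2\lambda$,
$$\Phi=-q\log\frac{\bar\K^{1/q}}{\bar v}-\lambda\log\frac{\bar a}{\bar v}.$$
Jensen's inequality for the probability measure $\bar v\,d\Sigma$ gives
$$\int\Phi\,\bar v\,d\Sigma\ge-q\log\int\bar\K^{1/q}\,d\Sigma-\lambda\log\int\bar a\,d\Sigma.$$
Since $m\ge2$ and $0<\lambda\le1$, we have $1\le q\le m+1$. So the right hand side is nonnegative by \eqref{affine} and \eqref{means}, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{iso}]
Fix $\eta>1$ and consider the continuous function
$$F(c)=\min_{0\le s\le1}\Big(R(cs)-\eta c\,R_*(s)\Big),\qquad0\le c<1/\eta.$$
We have $F(0)>0$. The expression in brackets equals $(1-\eta c)R(0)>0$ at $s=0$. At $s=1$ it equals $R(c)$, which is positive because $c<1\le|\nu|$. Hence a zero of $F$ would contradict Lemma \ref{touch}, and so $F>0$. Letting $c\to1/\eta$ and then $\eta\to1$, we obtain $R\ge R_*$ on $[0,1]$, hence everywhere. Since
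$$\int_\Omega f^r\,dy=\omega_m\int_0^\infty rz^{r-1}R(z)^m\,dz,$$
Lemma \ref{layer} gives $W_N(\nu)\ge w_N$. Under \eqref{norm} this is the claim.
\end{proof}

\begin{rem}\label{explicit}
Let $\xi$ be a coordinate of a vector with law $\tau_m$. Lemma \ref{layer}, in polar coordinates, gives
$$\frac{w_N}{w_m}=\binom Nm\int_0^\infty\Big(\E\big[\gamma(\rho\xi)\big]\Big)^{r}\,\frac{d}{d\rho}\bigg(\frac{\E[\xi\,G(\rho\xi)]}{\sqrt{\pi/2}\;\E|\xi|}\bigg)^{m}d\rho.$$
\end{rem}

\section{The slices of the row distribution}\label{slices}

In this section the rows of $\widetilde X$ are i.i.d.\ with a law $\mu$ of the following kind. The general case will be reduced to this one.

\begin{assu}\label{assu}
The law $\mu$ is supported in a compact set $Q\subset\R^n\setminus\{0\}$ and vanishes on every hyperplane.
\end{assu}

In particular $\widehat X$ has rank $m$ almost surely. For $\theta\ne0$ and $\epsilon>0$, let $\mu_{\theta,\epsilon}$ be the image of $\mu/\epsilon$ under the map $x\mapsto(x,\,x\cdot\theta/\epsilon)\in Q\times\R$.

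\begin{lem}\label{slice}
For almost every $\theta\in S^{n-1}$ there is a finite measure $\nu_\theta$ on $Q\cap\theta^\perp$, the \emph{slice} of $\mu$, such that $\mu_{\theta,\epsilon}\to\nu_\theta\otimes dt$ vaguely as $\epsilon\to0^+$.
\end{lem}

\begin{proof}
Splitting $\mu$ into $n$ pieces, we may assume that one coordinate, say $x(n)$, does not vanish on $Q$. The property can be checked on countably many test functions, whose integrals are continuous in $(\theta,\epsilon)$. So it holds on a Borel set of vectors $\theta$, on which $\nu_\theta$ is measurable in $\theta$. This set is invariant under dilations. By Fubini's theorem it is enough to fix $\theta'\in\R^m$ and to treat $\theta=(\theta',s)$ for almost every $s\in\R$.

Write $x\cdot\theta=x(n)\,(s-\xi(x))$, where $\xi$ is continuous on $Q$ and does not depend on $s$. For $g\in C(Q)$, the function $s\mapsto\int g\,\ind\{\xi\le s\}\,d\mu$ has bounded variation, so it has a finite derivative $D_g(s)$ for almost every $s$. At such a point, for all $t_1<t_2$,
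$$\frac1\epsilon\int g\,\ind\Big\{t_1\le\frac{s-\xi}\epsilon<t_2\Big\}\,d\mu\longrightarrow(t_2-t_1)\,D_g(s).$$
Take $s$ such that this holds for all $g$ in a countable dense subset of $C(Q)$ which contains $1$. The case $g=1$ bounds the masses, so the convergence extends to every $g\in C(Q)$, and $D_g(s)=\int g\,d\nu'$ for a finite measure $\nu'$. Approximating test functions by step functions in the last variable, we see that the image of $\mu/\epsilon$ under $x\mapsto(x,(s-\xi(x))/\epsilon)$ tends vaguely to $\nu'\otimes dt$. Multiplying the last variable by $x(n)$ gives the claim with $\nu_\theta=\nu'/|x(n)|$. This measure is carried by $\theta^\perp$, because only points with $|x\cdot\theta|=O(\epsilon)$ contribute to the integral of a test function.
\end{proof}

The product measures $\mu_{\theta,\epsilon}^{\otimes k}$ then converge vaguely as well. We will use two standard consequences. Integrals of nonnegative lower semicontinuous functions are lower semicontinuous under this convergence. Integrals of bounded, compactly supported functions converge if the function is continuous almost everywhere for the limit measure.

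For $\theta\in S^{n-1}$ and a matrix $A$ with $n$ columns, let $J_\theta(A)$ be the $m$-dimensional Jacobian of the restriction of $A$ to $\theta^\perp$. Thus $J_\theta(A)^2=\theta\cdot\operatorname{adj}(A^TA)\,\theta$. If $A$ has $k$ rows, all in $\theta^\perp$, then $J_\theta(A)$ is the integrand of $W_k$. For $A\in\R^{N\times n}$ we also have
\begin{equation}\label{dist}
\dist\big(A\theta,A(\theta^\perp)\big)=\min_{u\perp\theta}\|A(\theta+u)\|\ge\smin(A).
\end{equation}

\begin{prop}\label{rice}
Under Assumption \ref{assu}:
\begin{enumerate}
\item $\displaystyle\Lambda(\mu)\ge\frac{\omega_r}2\int_{S^{n-1}}W_N(\nu_\theta)\,d\theta$;
\item if $\Lambda(\mu)<\infty$, then $\displaystyle\int_{S^{n-1}}W_m(g\nu_\theta)\,d\theta=2\Big(\int g\,d\mu\Big)^m$ for every strictly positive $g\in C(Q)$.
\end{enumerate}
\end{prop}

\begin{proof}
Let $B\in\R^{m\times n}$ have rank $m$. Consider the two open hemispheres centered at the unit vectors of $\ker B$. The map $\theta\mapsto B\theta$ sends each of them bijectively onto an open ellipsoid centered at $0$, with Jacobian $J_\theta(B)$. Hence
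\begin{equation}\label{area}
(2\epsilon)^{-m}\int_{S^{n-1}}J_\theta(B)\,\ind\{\|B\theta\|_\infty<\epsilon\}\,d\theta\le2,\qquad\text{with equality for small }\epsilon.
\end{equation}

\emph{1.} A slice may have atoms, so we weight the possible choices of $m$ rows; a related use of exchangeability appears in \cite[(1.4)]{Gong}. Let
$$\Delta(A)=\frac{\det(\widehat A\widehat A^T)}{\sum_I\det(A_IA_I^T)},$$
with $\Delta(A)=0$ if the denominator vanishes. This function is lower semicontinuous. Since the rows are exchangeable,
$$\Prob\big(\smin(\widetilde X)<\epsilon\big)=\binom Nm\E\Big[\Delta(\widetilde X)\,\ind\{\smin(\widetilde X)<\epsilon\}\Big].$$
For $A\in Q^N$ and $t\in\R^N$ put
$$F_\theta(A,t)=\Delta(A)\,J_\theta(\widehat A)\,\ind\Big\{\max_{i\le m}|t(i)|<1\Big\}\,\ind\Big\{\inf_{u\perp\theta}\|t+Au\|<1\Big\}.$$
Both indicators are those of open sets, so $F_\theta$ is lower semicontinuous. By \eqref{dist} and \eqref{area},
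$$\Prob\big(\smin(\widetilde X)<\epsilon\big)\ge\binom Nm\frac1{2(2\epsilon)^m}\int_{S^{n-1}}\E\Big[F_\theta\big(\widetilde X,\widetilde X\theta/\epsilon\big)\Big]\,d\theta.$$
The expectation equals $\epsilon^N\int F_\theta\,d\mu_{\theta,\epsilon}^{\otimes N}$. Fatou's lemma and Lemma \ref{slice} give
$$\Lambda(\mu)\ge\binom Nm2^{-m-1}\iiint F_\theta(A,t)\,dt\,d\nu_\theta^{\otimes N}(A)\,d\theta.$$

Let the rows of $A$ lie in $\theta^\perp$, and let $\Delta(A)>0$. Then $J_\theta(\widehat A)>0$, and $V=A(\theta^\perp)$ has dimension $m$. Write $t=t'+t''$ with $t'\in V$ and $t''\in V^\perp$. The second indicator says that $\|t''\|<1$. The projection of $V$ on the first $m$ coordinates has Jacobian $J_\theta(\widehat A)/J_\theta(A)$. So, for fixed $t''$, the first indicator restricts $t'$ to a set of volume $2^mJ_\theta(A)/J_\theta(\widehat A)$. Therefore
$$\int F_\theta(A,t)\,dt=2^m\omega_r\,\Delta(A)\,J_\theta(A),$$
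and this is also true if $\Delta(A)=0$. By symmetry $\binom Nm\int\Delta\,J_\theta\,d\nu_\theta^{\otimes N}=W_N(\nu_\theta)$, which proves the first claim.

\emph{2.} First let $g=1$. Put
$$M_\epsilon(\theta)=(2\epsilon)^{-m}\,\E\Big[J_\theta(\widehat X)\,\ind\{\|\widehat X\theta\|_\infty<\epsilon\}\Big],\qquad\qquad s_\epsilon(\theta)=\Prob\big(|X_1\cdot\theta|<\epsilon\big).$$
Lemma \ref{slice} gives $M_\epsilon(\theta)\to W_m(\nu_\theta)$ almost everywhere. By \eqref{area} and dominated convergence, $\int M_\epsilon\,d\theta\to2$. We must show that no mass is lost in the limit.

If $\|\widetilde X\theta\|_\infty<\epsilon$ for a unit vector $\theta$, then $\smin(\widetilde X)<\sqrt N\epsilon$. So \eqref{area} and the independence of the rows give
$$2\,\Prob\big(\smin(\widetilde X)<\sqrt N\epsilon\big)\ge\int M_\epsilon\,s_\epsilon^{\,r}\,d\theta.$$
Since $Q$ is bounded, $M_\epsilon\le C(s_\epsilon/\epsilon)^m$. Hence
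$$\int M_\epsilon^{N/m}\,d\theta\le C'\,\epsilon^{-r}\,\Prob\big(\smin(\widetilde X)<\sqrt N\epsilon\big),$$
with $C,C'$ independent of $\epsilon$. If $\Lambda(\mu)<\infty$, the right hand side is bounded along some sequence $\epsilon_j\to0$. As $N/m>1$, the functions $M_{\epsilon_j}$ are uniformly integrable, and so $\int W_m(\nu_\theta)\,d\theta=2$.

For general $g$, apply this to the law $\mu'=g\mu/\int g\,d\mu$. Its slices are $g\nu_\theta/\int g\,d\mu$, and $\Lambda(\mu')<\infty$ because $g$ is bounded.
\end{proof}

Under $\tau_n$ we can write $x=\sqrt{1-s^2}\,x'+s\theta$. Here $x'$ is uniform on the unit sphere of $\theta^\perp$, and $s$ is independent of $x'$ with density $\zeta_n(1-s^2)^{(n-3)/2}$. So, for every $\theta$, the slice of $\tau_n$ is $\zeta_n$ times the uniform probability on that sphere. In this case $M_\epsilon$ does not depend on $\theta$, and $\int M_\epsilon\,d\theta\to2$ gives $n\omega_n\zeta_n^mw_m=2$. In other words,
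\begin{equation}\label{const}
\frac12\,d\theta=\frac{d\tau_n}{\zeta_n^m\,w_m}.
\end{equation}

\begin{prop}\label{sphere}
If $\mu=\tau_n$, then $\displaystyle\lim_{\epsilon\to0^+}\epsilon^{-r}\,\Prob\big(\smin(\widetilde X)<\epsilon\big)=L_{N,n}$.
\end{prop}

\begin{proof}
Proposition \ref{rice} and \eqref{const} give $\Lambda(\tau_n)\ge L_{N,n}$. For the upper bound, fix $0<\delta<1$ and put $\ell=(1-\delta^2)^{-1/2}$.

Let $A$ satisfy $\sigma_n<\epsilon$ and $\sigma_m\ge\epsilon/\delta$. Write $\theta=(\theta',\theta(n))$ in a basis $\mathbf e_1,\dots,\mathbf e_n$ of right singular vectors of $A$. Let $D=\operatorname{diag}(\sigma_1,\dots,\sigma_m)$, and let $\Pi$ be the orthogonal projection on $A(\theta^\perp)$. Consider the unit vectors $\theta$ with $\|D\theta'\|<\epsilon$. They satisfy $\|\theta'\|<\delta$, so $|\theta(n)|>1/\ell$. Since $\mathbf e_n/\theta(n)\in\theta+\theta^\perp$, formula \eqref{dist} gives
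$$\sigma_n\le\|A\theta-\Pi A\theta\|\le\frac{\sigma_n}{|\theta(n)|}<\ell\epsilon,\qquad\qquad\|\Pi A\theta\|^2\le\|A\theta\|^2-\sigma_n^2\le\|D\theta'\|^2<\epsilon^2.$$
Moreover $J_\theta(A)\ge|\theta(n)|\det D$, and the integral of $|\theta(n)|\det D$ over these vectors $\theta$ is $2\omega_m\epsilon^m$. Therefore, setting
$$F^*_\theta(A,t)=J_\theta(A)\,\ind\{\|\Pi t\|<1\}\,\ind\{\|t-\Pi t\|<\ell\},$$
we have
$$\Prob\big(\sigma_n(\widetilde X)<\epsilon,\ \sigma_m(\widetilde X)\ge\epsilon/\delta\big)\le\frac{\epsilon^{r}}{2\omega_m}\int_{S^{n-1}}\int F^*_\theta\,d\mu_{\theta,\epsilon}^{\otimes N}\,d\theta.$$
The inner integral does not depend on $\theta$. The function $F^*_\theta$ is bounded, compactly supported and continuous almost everywhere for the limit measure. So the inner integral tends to $\omega_m\omega_r\ell^r\zeta_n^Nw_N$. By \eqref{const}, the right hand side is $(\ell^rL_{N,n}+o(1))\,\epsilon^r$.

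It remains to check that $\Prob(\sigma_m(\widetilde X)<s)=o(s^r)$ as $s\to0$; then we let $\delta\to0$. Multiplying the rows of $\widetilde X$ by independent $\chi_n$ variables gives a standard gaussian matrix $\widetilde G$. If all these factors are at most $1$, then $\sigma_m(\widetilde G)\le\sigma_m(\widetilde X)$. Hence $\Prob(\sigma_m(\widetilde X)<s)\le C\,\Prob(\sigma_m(\widetilde G)<s)$. The singular values of $\widetilde G$ have a joint density proportional to $\prod_i\sigma_i^{r-1}e^{-\sigma_i^2/2}\prod_{i<j}(\sigma_i^2-\sigma_j^2)$, see \cite{Ede}. Its integral over $\sigma_n\le\sigma_m<s$ is $O(s^{2r+2})$.
\end{proof}

\section{Least singular value $\smin(\widetilde X)$}

\subsection{The sharp bound for $\smin(\widetilde X)$}

\begin{thm}\label{main}
Let $N\ge n\ge2$, and let $\widetilde X$ be a real $N\times n$ random matrix with i.i.d.\ rows such that $\|X_1\|\le1$ almost surely. Then
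$$\liminf_{\epsilon\to0^+}\frac{\Prob\big(\smin(\widetilde X)<\epsilon\big)}{\epsilon^{N-n+1}}\ge L_{N,n}.$$
Equality holds if and only if $X_1$, multiplied by an independent symmetric sign, is uniform on $S^{n-1}$. In that case the lower limit is a limit.
\end{thm}

\begin{proof}
Changing the signs of rows does not change the singular values. So the ``if'' part and the last statement follow from Proposition \ref{sphere}.

If the law $\mu$ of the rows charges a hyperplane, then $\Prob(\smin(\widetilde X)=0)>0$ and $\Lambda(\mu)=\infty$. Otherwise, stretch each row shorter than $1/2$ to length $1/2$. This cannot decrease $\smin$, so it cannot increase $\Lambda$. Also, if the new rows have length $1$ almost surely, they coincide with the old ones. It is therefore enough to prove the inequality and the ``only if'' part under Assumption \ref{assu}, with $Q=\{1/2\le\|x\|\le1\}$ and $\Lambda(\mu)<\infty$.

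\emph{The inequality.} Let $\bar\nu_\theta$ be the image of $\|x\|\,\nu_\theta$ under $x\mapsto x/\|x\|$. It is a measure on the unit sphere of $\theta^\perp$, and $W_m(\bar\nu_\theta)=W_m(\nu_\theta)$. By the Cauchy--Binet formula,
\begin{equation}\label{bar}
W_N(\bar\nu_\theta)=\int\Big(\sum_IJ_\theta(A_I)^2\prod_{i\notin I}\|A_i\|^2\Big)^{1/2}d\nu_\theta^{\otimes N}(A)\le W_N(\nu_\theta).
\end{equation}
This inequality is strict if $W_m(\nu_\theta)>0$ and $\nu_\theta$ charges $\{\|x\|<1\}$. Put
$$p(\theta)=\frac{W_m(\nu_\theta)}{\zeta_n^m\,w_m}.$$
By the second part of Proposition \ref{rice} and \eqref{const}, $\int p\,d\tau_n=1$. We now use the first part of that proposition with \eqref{bar}, then Theorem \ref{iso}, and then Jensen's inequality:
\begin{equation}\label{chain}
\Lambda(\mu)\ge\frac{\omega_r}{\zeta_n^m\,w_m}\int W_N(\bar\nu_\theta)\,d\tau_n(\theta)\ge L_{N,n}\int p^{N/m}\,d\tau_n\ge L_{N,n}.
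\end{equation}

\emph{The equality case.} Suppose that $\Lambda(\mu)=L_{N,n}$. By strict convexity $p=1$ almost everywhere. Also \eqref{bar} is an equality for almost every $\theta$, so almost every slice lives on the unit sphere. The second part of Proposition \ref{rice}, with $g(x)=\|x\|$, now gives $\E\|X_1\|=1$. Hence $\mu$ lives on $S^{n-1}$.

By \eqref{ury} and $p=1$, we have $|\nu_\theta|\ge\zeta_n$ almost everywhere. Let $s_\epsilon(\theta)=\Prob(|X_1\cdot\theta|<\epsilon)$ as before. Then $s_\epsilon(\theta)/(2\epsilon)\to|\nu_\theta|$ almost everywhere, while Fubini's theorem gives
$$\int\frac{s_\epsilon}{2\epsilon}\,d\tau_n=\frac{\tau_n\big(|\theta(1)|<\epsilon\big)}{2\epsilon}\longrightarrow\zeta_n.$$
By Fatou's lemma $|\nu_\theta|=\zeta_n$ almost everywhere, and by Scheff\'e's lemma $s_\epsilon/(2\epsilon)\to\zeta_n$ in $L^1(\tau_n)$.

For $g\in C(S^{n-1})$, let $\mathcal Rg(x)$ be the mean of $g$ over $S^{n-1}\cap x^\perp$. Again by Fubini's theorem, $\int g\,s_\epsilon/(2\epsilon)\,d\tau_n\to\zeta_n\int\mathcal Rg\,d\mu$. Hence $\int\mathcal Rg\,d\mu=\int g\,d\tau_n$. By Funk's theorem, $\mathcal R$ multiplies each spherical harmonic of even degree by a nonzero constant \cite[Section 3.4]{Gro}; for $n=2$ the constant is $\pm1$. So $\mu$ annihilates all spherical harmonics of positive even degree, and its even part is $\tau_n$.
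\end{proof}

In the square case the constant is close to $n-1$. Let $c_k=\sqrt2\,\Gamma(\frac{k+1}2)/\Gamma(\frac k2)$ be the mean of a $\chi_k$ variable. This sequence is increasing, $c_kc_{k+1}=k$, and $2\zeta_n=c_1c_m$.

\begin{prop}\label{size}
For every $n\ge2$, $\ \sqrt{(n-1)(n-2)}\le L_{n,n}\le n-1$.
\end{prop}

\begin{proof}
We have $L_{n,n}=c_1c_m\,w_n/w_m$. Let $\mathcal N$ be the standard gaussian law on $\R^m$. Gram--Schmidt orthogonalization of the columns gives $W_k(\mathcal N)=c_kc_{k-1}\cdots c_{k-m+1}$, so $W_n(\mathcal N)/W_m(\mathcal N)=c_n/c_1$. Write the gaussian rows as $\rho_iU_i$, with independent lengths $\rho_i$ and uniform directions $U_i$. Let $D_i=\det(U_j:j\ne i)$. Then $W_m(\mathcal N)=c_m^mw_m$, and
$$W_n(\mathcal N)=\E\bigg[\Big(\sum_{i=1}^nD_i^2\prod_{j\ne i}\rho_j^2\Big)^{1/2}\bigg]=\E\bigg[\prod_{j=1}^n\rho_j\,\Big(\sum_{i=1}^n\frac{D_i^2}{\rho_i^2}\Big)^{1/2}\bigg].$$
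Average over the lengths first. By convexity of the norm, the first expression is at least $c_m^mw_n$. Hence $L_{n,n}\le c_mc_n=n-1$.

For the lower bound we may assume $m\ge2$, so that $\E[\rho_i^{-1}]=c_m/(m-1)$. By the Cauchy--Schwarz inequality with weight $\prod_j\rho_j$, the second expression is at most $c_m^nw_n/\sqrt{m-1}$. Hence $L_{n,n}\ge\sqrt{n-2}\,c_n$, and $c_n^2\ge c_mc_n=n-1$.
\end{proof}

\subsection{Further bounds for $\smin(\widetilde X)$ with unbounded rows}

\begin{thm}\label{moment}
Let $N\ge n\ge2$, and let the rows of $\widetilde X$ be i.i.d.\ with any law $\mu$ on $\R^n$. Then
$$\Lambda(\mu)\ge L_{N,n}\,\sup_{\rho>0}\frac{\Prob(\|X_1\|\le\rho)^N}{\rho^{\,r}},\qquad\qquad\Lambda(\mu)\ge\omega_r\,\zeta_n^{\,r}\binom Nm^{1/2}\Big(\E\big[\|X_1\|^{-r/N}\big]\Big)^N.$$
\end{thm}

\begin{proof}
As in \cite{GM}, we condition on all the rows lying in a set $Q$ with $\mu(Q)>0$. This gives $\Lambda(\mu)\ge\mu(Q)^N\Lambda(\mu(\cdot\,|\,Q))$. The first bound follows from Theorem \ref{main} by taking $Q=\{\|x\|\le\rho\}$ and rescaling.

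For the second bound we may assume that $\mu$ vanishes on hyperplanes. Taking $Q=\{1/k\le\|x\|\le k\}$ and using monotone convergence, we reduce to Assumption \ref{assu} with $\Lambda(\mu)<\infty$. Let $\nu$ be a slice and $g(x)=\|x\|^{-r/N}$. The Cauchy--Binet formula and the Cauchy--Schwarz inequality give $J_\theta(A)\ge\binom Nm^{-1/2}\sum_IJ_\theta(A_I)$, so
$$W_N(\nu)\ge\binom Nm^{1/2}|\nu|^r\,W_m(\nu).$$
H\"older's inequality with exponents $N/m$ and $N/r$, followed by \eqref{ury}, gives
$$W_m(g\nu)^{N/m}\le W_m(\nu)\,W_m\big(\|x\|^{-1}\nu\big)^{r/m}\le w_m^{r/m}\,|\nu|^r\,W_m(\nu).$$
By the first part of Proposition \ref{rice} and \eqref{const}, it follows that
$$\Lambda(\mu)\ge\omega_r\,\zeta_n^{\,r}\binom Nm^{1/2}\int\bigg(\frac{W_m(g\nu_\theta)}{\zeta_n^m\,w_m}\bigg)^{N/m}d\tau_n(\theta).$$
By the second part, the fraction has mean $(\int g\,d\mu)^m$. Jensen's inequality ends the proof.
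\end{proof}

For $N=n$ the constant in the second bound is $\sqrt{2/\pi}\,c_m\sqrt n$. The uniform law shows that it cannot be replaced by a number larger than $L_{n,n}\le c_mc_n\le c_m\sqrt n$. So it is optimal up to the factor $\sqrt{\pi/2}$.

\begin{cor}
Let $\widetilde X$ be an $n\times n$ random matrix, $n\ge3$, with i.i.d.\ rows such that $\E\|X_1\|^2\le n$. Then
$$\liminf_{\epsilon\to0^+}\frac{\Prob\big(\smin(\widetilde X)<\epsilon\big)}\epsilon\ge\sqrt{\frac{2(n-2)}\pi}.$$
\end{cor}

\begin{proof}
Jensen's inequality gives $(\E[\|X_1\|^{-1/n}])^n\ge n^{-1/2}$, and $c_m^2\ge c_{m-1}c_m=n-2$.
\end{proof}

For isotropic log-concave rows and $n$ larger than a universal constant, Tikhomirov \cite[Corollary 1.4]{Tik} proved $\Prob(\smin(\widetilde X)<\epsilon)\le C\sqrt n\,\epsilon$ with $C$ universal. Thus, in the two-sided estimate of \cite{GM} for these ensembles, the unspecified lower constant can be taken of the same order $\sqrt n$ as the upper one.

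\section{Condition number $\kappa(\widetilde X)$}

Condition numbers do not depend on the scale, so here no assumption on the law is needed.

\begin{thm}\label{cond}
Let $N\ge n\ge2$, and let $\widetilde X$ be a real $N\times n$ random matrix with i.i.d.\ rows. Then
$$\liminf_{t\to+\infty}t^r\,\Prob\big(\kappa(\widetilde X)>t\big)\ge\liminf_{t\to+\infty}t^r\,\Prob\big(\kappa_{\rm row}(\widetilde X)>t\big)\ge L_{N,n},\qquad\quad\E\big[\kappa(\widetilde X)^r\big]=+\infty.$$
If the rows are uniform on $S^{n-1}$, then the second inequality is an equality, and $\E[\kappa(\widetilde X)^\alpha]<\infty$ for $0<\alpha<r$.
\end{thm}

\begin{proof}
If $\Prob(X_1=0)>0$, both condition numbers are infinite with positive probability. Otherwise let $\widetilde U$ be the matrix with rows $X_i/\|X_i\|$. For every $\theta$ we have $\|\widetilde X\theta\|\le\max_i\|X_i\|\,\|\widetilde U\theta\|$. Hence $\kappa_{\rm row}(\widetilde X)\ge1/\smin(\widetilde U)$, and Theorem \ref{main} applied to $\widetilde U$ gives the tail bound. It follows that $\int_0^\infty rt^{r-1}\Prob(\kappa(\widetilde X)>t)\,dt=\infty$.

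For unit rows, $\kappa_{\rm row}=1/\smin$ and $\kappa\le\sqrt N/\smin$. So the last two statements follow from Proposition \ref{sphere}.
\end{proof}

For square matrices we obtain $\liminf_{t\to\infty}t\,\Prob(\kappa(\widetilde X)>t)>n-2$ for every law of the rows. For standard gaussian entries, Chen and Dongarra \cite{CD} proved $t\,\Prob(\kappa>t)\le2.56\,n$ for $t\ge n$. So the bound is exact for $\kappa_{\rm row}$, and in the square case it is optimal up to an absolute factor for $\kappa$.

\section{Final remarks}

Theorem \ref{main} says that, among all laws on the unit ball, the uniform law on the sphere is the least likely to produce an almost singular matrix as $\epsilon\to0$. The limit cannot be removed from this comparison. For $N=n=2$ and rows uniform on two orthonormal vectors we have $\Prob(\smin<1)=1/2$, whereas this probability is $1$ for rows uniform on the circle.

Two questions are left open. The first is whether the constant in the second bound of Theorem \ref{moment} can be replaced by $L_{N,n}$. This would make a spherical law extremal among all isotropic laws as well. The second is to find the best constant in Theorem \ref{cond} for the spectral condition number $\kappa$.

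\begin{thebibliography}{99}

\bibitem{AW} J.-M. Aza\"is, M. Wschebor, Upper and lower bounds for the tails of the distribution of the condition number of a Gaussian matrix, \emph{SIAM J. Matrix Anal. Appl.} 26 (2004/05).

\bibitem{Bus} H. Busemann, Volume in terms of concurrent cross-sections, \emph{Pacific J. Math.} 3 (1953).

\bibitem{CD} Z. Chen, J. J. Dongarra, Condition numbers of Gaussian random matrices, \emph{SIAM J. Matrix Anal. Appl.} 27 (2005).

\bibitem{Ede} A. Edelman, Eigenvalues and condition numbers of random matrices, \emph{SIAM J. Matrix Anal. Appl.} 9 (1988).

\bibitem{ES} A. Edelman, B. D. Sutton, Tails of condition number distributions, \emph{SIAM J. Matrix Anal. Appl.} 27 (2005).

\bibitem{Gong} S. Gong, The Spielman--Teng bound with the optimal exponential rate, arXiv:2612.05941 (2026).

\bibitem{GM} M. Gregoratti, D. Maran, Least singular value and condition number of a square random matrix with i.i.d.\ rows, arXiv:2004.06757 (2020).

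\bibitem{Gro} H. Groemer, \emph{Geometric Applications of Fourier Series and Spherical Harmonics}, Cambridge University Press, 1996.

\bibitem{HC} H. He, G. Cheng, The smallest singular value of a random sign matrix: the Spielman--Teng conjecture, arXiv:2611.32090 (2026).

\bibitem{Kos} E. Kostlan, Complexity theory of numerical linear algebra, \emph{J. Comput. Appl. Math.} 22 (1988).

\bibitem{Mat} P. Mattila, \emph{Geometry of Sets and Measures in Euclidean Spaces}, Cambridge University Press, 1995.

\bibitem{Mou} J. Mourtada, Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices, arXiv:1912.10754 (version of March 2020).

\bibitem{RV} M. Rudelson, R. Vershynin, Smallest singular value of a random rectangular matrix, \emph{Comm. Pure Appl. Math.} 62 (2009).

\bibitem{SSS} A. Sah, J. Sahasrabudhe, M. Sawhney, On the Spielman--Teng conjecture, \emph{Geom. Funct. Anal.} 35 (2025).

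\bibitem{Sch} R. Schneider, \emph{Convex Bodies: The Brunn--Minkowski Theory}, second edition, Cambridge University Press, 2014.

\bibitem{Tal} G. Talenti, Elliptic equations and rearrangements, \emph{Ann. Scuola Norm. Sup. Pisa Cl. Sci. (4)} 3 (1976).

\bibitem{TV} T. Tao, V. Vu, Random matrices: the distribution of the smallest singular values, \emph{Geom. Funct. Anal.} 20 (2010).

\bibitem{Tik} K. Tikhomirov, Invertibility via distance for noncentered random matrices with continuous distributions, \emph{Random Structures Algorithms} 57 (2020).

\bibitem{Vit} R. A. Vitale, Expected absolute random determinants and zonoids, \emph{Ann. Appl. Probab.} 1 (1991).

\end{thebibliography}

\end{document}
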